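# A 45° Limit for the Small-Step Learning of Ballistic Movements from Large Initial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error-correction rule of Ritter and Schulten learns the relation between torque pulse and velocity from its own trial movements. It is known to converge if the initial relative error is below unity. We determine how large a directional error it tolerates beyond this range, for a fixed linear arm model, isotropic desired velocities and vanishing step size. If all initial movements point within 45° of the desired direction, learning succeeds however wrong their speed is. For errors of norm at most R, the largest safe angle is π/4 + Θ(1/ln R) as R → ∞, uniformly in the dimension n ≥ 2. For the planar arm we find the asymptotic shape of the basin of attraction. The probability of learning from large isotropic Gaussian errors tends to 1/2 − 2/(3√3) ≈ 0.115. The same limits hold for every fixed connected network of cooperating units.

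## 1. Introduction

A motor system that learns from its own movements also produces its own training data. If its initial guess is poor, the movements from which it could learn may never occur. It is therefore important to know how good the initial guess has to be.

Ritter and Schulten [1] studied this question for ballistic movements (see also [2], Chapter 15). They proved convergence of their rule for relative errors of Euclidean norm below 1, and they found a manifold of undesired fixed points. They also argued that cooperation between the units of a Kohonen network enlarges the range of convergence. Sanger [3] later described the failure of such rules for large initial errors in a more general setting. Rolf and Steil [4] proved convergence for linear systems when exploratory noise is added. For the rule without added noise we know of no earlier sharp description of the basin at large errors.

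The radius 1 cannot be increased, because there are undesired fixed points at that distance. An improvement has to use more than the size of the error. The natural candidate is the angle between desired and actual velocity. For rules that correct along a fixed approximate Jacobian, the familiar limit for such an angle is 90° (see e.g. [5]). We shall show that in the limit of small learning steps the rule of [1] tolerates only 45°, with a correction inversely proportional to the logarithm of the error.

A heuristic picture explains the value. Suppose the movements are much too fast, rotated by φ, and slightly faster for one desired direction than for the other. The actual velocities then fill an ellipse, and the rule reduces the torque most for desired velocities along its long axis. For φ < 45° this mainly slows the faster direction. Somewhat above 45° it mainly slows the slower one, until the arm can no longer move that way.

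Section 2 states the model and Section 3 solves an example. Section 4 determines the critical angle in all dimensions. Section 5 treats large errors of the planar arm, and Section 6 carries the results over to the stochastic algorithm for a network.

## 2. Model and algorithm

We adopt the assumptions of Sections 4 and 5 of [1]. The correct relation between torque amplitude and velocity is $\tau=A_0v$, with a fixed invertible $n\times n$ matrix $A_0$ and $n\ge2$. For a desired velocity $u$, a unit with estimate $A$ applies $\tau=Au$, observes $v$, and forms $A^*=A+\epsilon(\tau-Av)v^T$. With $C=A_0^{-1}A$ and $B=C-1$ this reads

$$v=Cu,\qquad B^*=B(1-\epsilon vv^T). \tag{1}$$

The desired velocities are independent, identically distributed and bounded, with $\langle uu^T\rangle=1$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean matrix norm. The letter $K$ denotes constants that may change from line to line.

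A network consists of $N$ units with errors $B_y$. At each step a unit $z$ is selected uniformly at random, it computes $B_z^*$ from (1), and all units are adjusted by

$$B_y^+=(1-h_{yz})B_y+h_{yz}B_z^*. \tag{2}$$

We assume $h_{yz}=h_{zy}\ge0$, $0<h_{yy}\le1$, and $h_{yz}\le h_*<1$ for $y\ne z$. The pairs with $h_{yz}>0$ shall form a connected graph. We put $h_z=\sum_yh_{yz}$. An isolated unit is the case $N=1$.

Section 6 shows that for $\epsilon\to0$ the outcome is decided by the averaged rule

$$\dot B=-BCC^T,\qquad\text{equivalently}\qquad \dot C=C(1-C)C^T. \tag{3}$$

Since $\frac{d}{dt}BB^T=-2BCC^TB^T$, neither norm of $B$ can increase. By LaSalle's principle every limit point obeys $BC=0$, which says that $C$ is a projection. We distinguish two disjoint sets of initial values $C(0)$:

- The *learnable* set $\mathcal L$ consists of those with $C(t)\to1$.
- The *trapped* set $\mathcal T$ consists of those whose trajectory has, as a limit point, an oblique (i.e. non-symmetric) projection of rank $n-1$.

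If $\|B(0)\|<1$, then $CC^T\succeq(1-\|B(0)\|)^2$ at all times and $B$ decays exponentially. Hence $\mathcal L$ consists of the initial values whose trajectories enter the ball $\|B\|<1$. In particular $\mathcal L$ is open.

The *directional error* of an invertible $C$ is

$$\alpha(C)=\max_{u\ne0}\angle(u,Cu).$$

The *critical angle* $\alpha_n(R)$ is the supremum of all $\alpha$ such that every invertible $C$ with $\|C-1\|\le R$ and $\alpha(C)\le\alpha$ is learnable.

## 3. An Exactly Solvable Example

We first consider a planar arm for which only one velocity component is wrong.

**Theorem 1:** Let $C=\begin{pmatrix}1+x&a\\0&1\end{pmatrix}$ with $a>0$, and let $\theta=\arg(x+ia)\in(0,\pi)$. Then $C\in\mathcal L$ if and only if $\theta+a<\pi$. If $\theta+a>\pi$, then $C\in\mathcal T$.

**Proof:** Eq. (3) preserves the form of $C$ and gives

$$\dot x=-(1+x)(x+x^2+a^2),\qquad \dot a=-(1+x)a.$$

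Thus $a$ stays positive and $\dot\theta=(x\dot a-a\dot x)/(x^2+a^2)=(1+x)a$. Therefore $\theta+a$ is conserved.

As $BC=(1+x)B$, a limit point other than $B=0$ has $x=-1$. At such a point $\theta+a=\pi-\arctan a+a\ge\pi$. This proves convergence for $\theta+a<\pi$.

For $\theta+a=\pi$ we have $x=-a\cot a$ at all times, which excludes $B\to0$. For $\theta+a>\pi$ the entry $a$ stays above a positive constant, so every limit point is an oblique projection of rank one. ∎

In particular, a pure shear ($x=0$) is learnt exactly when $a<\pi/2$. Its directional error is $2\arctan(a/2)$, which is about 76° at the threshold. A limit of 90° is thus already wrong for errors of norm 1.6.

## 4. The Critical Angle of the Learning Rule

**Theorem 2:** Let $n\ge2$.

(a) For $R\ge1$, every invertible $C$ with $\|C-1\|\le R$ and $\alpha(C)\le\frac\pi4+\frac1{2\ln R+10}$ belongs to $\mathcal L$.

(b) For $R>e^5$, there is an invertible $C\in\mathcal T$ with $\|C-1\|\le R$ and $\alpha(C)\le\frac\pi4+\frac{\pi}{4\ln R-16}$.

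Consequently, for $R>e^5$,

$$\frac1{2\ln R+10}\;\le\;\alpha_n(R)-\frac\pi4\;\le\;\frac\pi{4\ln R-16}. \tag{4}$$

To prove (a) we enclose $C(t)$ in a moving ball centered at a multiple of the identity. The inequality $\|C-\ell\|\le\ell\sin\beta$, with $\ell>0$ and $\beta<\pi/2$, clearly implies $\alpha(C)\le\beta$. The converse is the min-max theorem of Gustafson [6] (see also [7]). We include its short proof because we also need a bound on $\ell$.

**Lemma 1:** If $\alpha(C)\le\beta<\pi/2$, then $\|C-\ell\|\le\ell\sin\beta$ for some $0<\ell\le\|C\|/\cos\beta$.

**Proof:** Since $u^TCu>0$ for $u\neq0$, the function $\|1-sC\|$ attains its minimum over $s\geq 0$ at some $s>0$. Consider the subspace on which $1-sC$ attains its norm. The quadratic form $(u-sCu)\cdot Cu$ cannot be definite there, for otherwise a small change of $s$ would lower the norm. So it vanishes at a unit vector $u$ of this subspace.

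Then $sCu$ is the orthogonal projection of $u$ onto the line through $Cu$. This gives $\|1-sC\|=\sin\angle(u,Cu)\le\sin\beta$ and $s|Cu|\ge\cos\beta$. Take $\ell=1/s$. ∎

**Lemma 2:** Let $\ell(t)\ge1$ and $\beta(t)\in(0,\pi/2)$ solve

$$\dot\beta=\frac{Z}{4\tan\beta},\qquad -\frac{\dot\ell}{\ell}=\ell(\ell-1)\cos^2\beta-\frac Z2,\qquad Z:=(\ell-1)^2-\ell^2\sin^22\beta \tag{5}$$

on an interval $[0,t_1]$. If a solution of (3) obeys $\|C-\ell\|\le\ell\sin\beta$ at $t=0$, it does so on the whole interval.

**Proof:** Put $\nu=\|C-\ell\|$, $r=\ell\sin\beta$ and $\mu=\ell-1\ge0$. For $\nu>0$, the right derivative of $\nu$ is the maximum of $y^T(\dot C-\dot\ell)x$ over unit vectors with

$$Cx=\ell x+\nu y,\qquad C^Ty=\ell y+\nu x.$$

Fix such a pair and let $c=x\cdot y$. Then $B^Ty=\mu y+\nu x$, and $C^Tx=(\ell+\nu c)x+\omega$ with $\omega\perp x$. From (3),

$$\begin{aligned}-y^T\dot Cx&=(\mu C^Ty+\nu C^Tx)\cdot C^Tx\\&=\mu(\ell c+\nu)(\ell+\nu c)+\nu(\ell+\nu c)^2+\mu\ell\,y\cdot\omega+\nu|\omega|^2.\end{aligned}$$

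We use $|y\cdot\omega|\le\sqrt{1-c^2}\,|\omega|$ and minimize over $|\omega|$. This bounds the expression from below by

$$E(c,\nu)=\mu(\ell c+\nu)(\ell+\nu c)+\nu(\ell+\nu c)^2-\frac{\mu^2\ell^2(1-c^2)}{4\nu}.$$

The right derivative of $\nu$ is therefore at most

$$F(t,\nu):=\max_{|c|\le1}\big[-E(c,\nu)-\dot\ell c\big].$$

Now $E$ is a convex quadratic in $c$. At $\nu=r$ and $c=-\sin\beta$ we have $\ell c+\nu=0$ and $\ell+\nu c=\ell\cos^2\beta$. There, by (5),

$$\partial_cE=\mu\ell^2\cos^2\beta+\tfrac12\ell^3\sin^22\beta-\tfrac12\mu^2\ell=-\dot\ell,$$

$$E=-\frac{\ell\cos^2\beta}{4\sin\beta}\,Z=-\ell\dot\beta\cos\beta.$$

So the maximum defining $F(t,r)$ is attained at $c=-\sin\beta$, and

$$F(t,r)=\ell\dot\beta\cos\beta+\dot\ell\sin\beta=\dot r.$$

Since $F$ is locally Lipschitz in $\nu>0$, Gronwall's inequality gives $\nu\le r$. ∎

The factor $\sin2\beta$ in (5) singles out 45°. It is the only opening angle for which $Z<0$ at every $\ell\ge1$.

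**Proof of Theorem 2(a):** Let $\beta_0=\pi/4+1/(2\ln R+10)<\pi/3$. Lemma 1 gives a ball with angle $\beta_0$ and center $\ell_0\le2(1+R)\le4R$.

Any ball with $0<\ell\le21/20$ and $\beta\le\pi/3$ lies inside $\|B\|<1$, since then $|\ell-1|+\ell\sin\beta<1$. We may therefore assume $\ell_0>21/20$. It suffices to show that the solution of (5) from $(\ell_0,\beta_0)$ reaches $\ell=21/20$ with $0<\beta\le\pi/3$.

Put $k=-\cos2\beta$ and $g=\ell(\ell-1)$. The initial value $k_0$ satisfies

$$0<k_0\le\tfrac15,\qquad 1/k_0\ge\ln R+5\ge\ln\ell_0+3. \tag{6}$$

While $\ell\ge21/20$ and $-1<k\le1/2$, we have $Z=\ell^2k^2-2\ell+1\le gk^2$. Hence

$$\dot k=\tfrac12(1-k)Z\le\tfrac12gk^2(1-k),\qquad -\dot\ell/\ell\ge\tfrac12g(1-k-k^2)\ge g/8. \tag{7}$$

Thus $\ell$ decreases at a rate bounded away from zero. The angle $\beta$ cannot approach zero, because $Z>0$ for small $\beta$. It remains to exclude $k=1/2$.

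Let $H(k)=-1/k+\ln(1-k)$, so that

$$H'(k)=\frac{1-k-k^2}{k^2(1-k)}.$$

By (7), $\ln\ell+H(k)$ does not increase while $0<k\le1/2$. Suppose $k$ reaches $1/2$, and compare with the last previous time at which $k=k_0$. Using (6) we would obtain

$$-2-\ln2=H(1/2)\le\ln\ell_0+H(k_0)\le-3,$$

which is false. ∎

For part (b) we reduce the planar rule to three variables. Write $C=S+wJ$, with $S$ symmetric and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Let $m\le M$ be the eigenvalues of $S$, and put $D=\det C=mM+w^2$. Eq. (3) gives $\dot S=C(1-S)C^T$ and $\dot wJ=-wCJC^T=-wDJ$. Evaluating in an eigenbasis of $S$, we find

$$\dot m=m^2(1-m)+w^2(1-M),\qquad \dot M=M^2(1-M)+w^2(1-m),\qquad \dot w=-Dw. \tag{8}$$

The sign of $w$ never changes. Neither does that of $D$, since $\dot D=D\,\mathrm{Tr}\,(1-C)C^T$.

The *conformal* matrices, those with $m=M$, form an invariant subspace. On it $CC^T=D\cdot1$, so $C$ moves along the straight segment towards $1$. If $w\ne0$, this segment contains no other projection. Conformal matrices with $w\ne0$ are therefore learnable.

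**Lemma 3:** If $n=2$, $w\ne0$ and $mM\le-1/8$, then $C\in\mathcal T$.

**Proof:** With $s=m+M$, Eq. (8) yields

$$\frac d{dt}(mM)=D\,(2mM+s-s^2).$$

If $D\ge0$, the right side is at most $2D(mM+1/8)$. So $mM\le-1/8$ persists, and $w^2=D-mM\ge1/8$ at all times. If $D<0$, then $|w|$ increases. In both cases every limit point is a non-symmetric projection, and such a projection has rank one. ∎

Conjugating with a reflection, we may assume $w>0$. We introduce $p=m/w$, $q=M/w$, $\eta=1/w$ and a new time $\sigma$ with $d\sigma=w^2dt$. Then (8) becomes

$$\begin{aligned}p'&=-(q-p)(1-p^2)+\eta(1+p^2),\\ q'&=(q-p)(1-q^2)+\eta(1+q^2),\\ \eta'&=\eta(1+pq).\end{aligned} \tag{9}$$

**Proof of Theorem 2(b):** Let $\delta=1/(\ln R-4)<1$ and

$$C_1=w_0\begin{pmatrix}1-\delta&1\\-1&1\end{pmatrix},\qquad w_0=21e^{1/\delta}. \tag{10}$$

Then $\|C_1-1\|\le1+2w_0\le43e^{1/\delta}\le R$. The matrix $C_1/w_0$ is $\sqrt2$ times a rotation by 45°, plus a perturbation of norm $\delta$. Hence

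$$\alpha(C_1)\le\frac\pi4+\arcsin\frac\delta{\sqrt2}\le\frac\pi4(1+\delta).$$

The trajectory starts at $p=1-\delta$, $q=1$. It keeps $q\ge1$, because $q'>0$ at $q=1$. Put $\xi=1/(1-p)$ and $Y=we^{-\xi}$, so that $\xi(0)=1/\delta$ and $Y(0)=21$.

Consider the maximal initial interval on which $-1/2<p<1$ and $Y>5$. There $\eta\xi^2=\xi^2e^{-\xi}/Y<1/8$. Using $q-p\ge1-p$ in (9), we get

$$\xi'\le-(1+p)+2\eta\xi^2\le-\tfrac14. \tag{11}$$

The identity $(q-p)(1+p)-(1+pq)(1-p)=(q-1)(1+p^2)$ further gives

$$Y'/Y=(1+p^2)\big[(q-1)\xi-\eta\xi^2\big]\ge-2\eta\xi^2.$$

Together with (11), this shows $Y'\ge-2\xi^2e^{-\xi}\ge8\xi^2e^{-\xi}\xi'$. The total decrease of $Y$ is thus at most

$$8\int_0^{1/\delta}\xi^2e^{-\xi}\,d\xi<16,$$

so $Y$ cannot reach 5. As $w>5$ on our interval, (11) forces it to end at a finite time $t$, with $p=-1/2$. At that moment $mM=pqw^2\le-25/2$, and Lemma 3 gives $C_1\in\mathcal T$.

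For $n>2$ take $C=C_1\oplus w_01_{n-2}$. By Lemma 1, $\|C_1-\ell\|\le\ell\sin\alpha(C_1)$ for some $\ell$. Since $w_0$ is a diagonal entry of $C_1$, the same bound holds for $|w_0-\ell|$, and so for $\|C-\ell\|$. Hence $\alpha(C)\le\alpha(C_1)$, and clearly $\|C-1\|\le R$. Under (3) the two blocks evolve separately and the second tends to the identity. Therefore $C\in\mathcal T$. ∎

The constants can be brought closer together. Splitting $C_1/w_0$ into the conformal matrix $1-\delta/2+J$ and a remainder of norm $\delta/2$ gives

$$\alpha(C_1)\le\frac\pi4+\frac{1+\sqrt2}{4}\,\delta+O(\delta^2).$$

As $R\to\infty$, all limit points of $(\alpha_n(R)-\pi/4)\ln R$ therefore lie between $0.5$ and $0.604$.

## 5. Large Errors of the Planar Arm

Theorem 2 concerns the worst matrix with a given directional error. For $n=2$ we can decide the fate of large errors along almost every ray.

**Theorem 3:** Let $G$ be a $2\times2$ matrix with skew part $wJ\ne0$. Let its symmetric part have eigenvalues $m<M$, both different from $\pm w$. If the intervals $[m,M]$ and $[-|w|,|w|]$ are disjoint, then $1+\lambda G\in\mathcal L$ for all sufficiently large $\lambda$. Otherwise $1+\lambda G\in\mathcal T$ for all sufficiently large $\lambda$.

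**Proof:** Assume $w>0$. As $\lambda\to\infty$, the initial point of (9) tends to $(p_0,q_0,0)$, with $p_0=m/w$ and $q_0=M/w$. We shall use

$$(q-p)'=(q-p)\big[2-p^2-q^2+\eta(p+q)\big]. \tag{12}$$

i) Suppose the intervals meet, so that $p_0<1$ and $q_0>-1$. Follow the solution of (9) with $\eta=0$. It keeps $q>p$. The variable $p$ moves monotonically towards $-1$, and $q$ moves monotonically towards $1$. They converge to a stationary point with $p<1$ and $q>-1$.

This point is either $(-1,1)$ or has $p=q\in(-1,1)$. The second case is impossible, since by (12) the difference $q-p$ would eventually grow. Hence $pq<-1/2$ at some finite $\sigma$.

By continuous dependence, for large $\lambda$ the true solution has $pq<-1/2$ and $\eta<1$ at this $\sigma$, which corresponds to a finite time $t$. Then $\det S=pq/\eta^2<-1/2$, and Lemma 3 applies.

ii) Suppose the intervals are disjoint. Choose a compact interval $I$, disjoint from $[-1,1]$, that contains $[p_0,q_0]$ in its interior. There are $c,K>0$ such that, for every sufficiently small $\eta_1$,

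$$p'\ge0,\qquad q'\le K\eta,\qquad 2\eta\le\eta'\le K\eta,\qquad (q-p)'\le-c(q-p)$$

as long as $p,q\in I$ and $\eta\le\eta_1$. During this period $p$ does not decrease, $q$ increases by at most $K\eta_1/2$, and $p\le q$. For a small fixed $\eta_1$ and large $\lambda$, both therefore remain in $I$ until $\eta=\eta_1$.

This takes a $\sigma$-time of at least $K^{-1}\ln(\eta_1/\eta(0))$, which diverges with $\lambda$. At its end $q-p=o(1)$. The matrix $C$ is then within $o(1)$ of the compact set $\{(p+J)/\eta_1:p\in I\}$ of learnable conformal matrices. Since $\mathcal L$ is open, the claim follows. ∎

**Corollary 1:** Let $G$ be a $2\times2$ matrix with independent standard Gaussian entries. As $\lambda\to\infty$,

$$\Pr(1+\lambda G\in\mathcal L)\to P_*:=\frac12-\frac2{3\sqrt3}=0.1150\ldots,\qquad \Pr(1+\lambda G\in\mathcal T)\to1-P_*.$$

**Proof:** Put $re^{i\phi}=(m+M)/2+iw$, $\zeta=(M-m)/2$ and $\kappa=\zeta/r$. The intervals of Theorem 3 are disjoint exactly when $\kappa<|\cos\phi|-|\sin\phi|$, that is, when

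$$\cos2\phi>0\quad\text{and}\quad\kappa^2<1-|\sin2\phi|. \tag{13}$$

The variables $\phi$, $r^2$ and $\zeta^2$ are independent. The first is uniform and the other two have the same exponential law, so $\Pr(\kappa^2<s)=s/(1+s)$. Hence (13) has probability

$$\frac1\pi\int_0^{\pi/2}\frac{1-\sin\psi}{2-\sin\psi}\,d\psi=\frac12-\frac2{3\sqrt3}.$$

The matrices excluded in Theorem 3 form a null set, so dominated convergence completes the proof. ∎

Condition (13) also applies to any $G$ with a density that is invariant under right multiplication by orthogonal matrices. This includes independent centered Gaussian errors of equal variance added to the entries of $A_0$ itself. Rotations shift $\phi$ and preserve $\kappa$, while reflections replace $\kappa$ by $1/\kappa$. The limiting probability of success is therefore below $1/4$ for every such law. This agrees qualitatively with the failure of most isolated units in Fig. 5 of [1], although that simulation used a finite step size and amplitude.

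## 6. Limits of the Improvement due to Cooperation

We now return to the stochastic algorithm (1), (2). Let $P_\epsilon$ be the probability that all $B_y$ tend to zero. The network is held fixed as $\epsilon\to0$.

For $\epsilon=0$, Eq. (2) is a weighted form of broadcast gossip [8]. It never enlarges the convex hull of the $B_y$. By connectedness and $h_*<1$, there is a finite sequence of selections after which every unit gives positive weight to the value of the first selected unit. Each occurrence of this sequence shrinks the diameter of the hull by a fixed factor. Hence all $C_y$ converge almost surely to a common value

$$\bar C=\sum_y\pi_yC_y(0),$$

where the probability vector $\pi$ depends only on the selections.

**Theorem 4:** For every network as in Section 2 and every initial state,

$$\Pr(\bar C\in\mathcal L)\le\liminf_{\epsilon\to0}P_\epsilon\le\limsup_{\epsilon\to0}P_\epsilon\le1-\Pr(\bar C\in\mathcal T).$$

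On finite time intervals this rests on the usual averaging argument for communicating stochastic approximations [9]. The additional point is that a trapped network must stay trapped forever, although (2) mixes points of a curved manifold of fixed points. For this we need a convex Lyapunov function.

**Lemma 4:** Let $\Pi$ be an oblique projection of rank $n-1$, let $B_\infty=\Pi-1$, and let $R>\|B_\infty\|$. On the ball $\|B\|\le R$ there is a convex Lipschitz function $V$, positive except for $V(B_\infty)=0$, with the following property. For some $0<v_0<V(0)$ and all sufficiently small $\epsilon$,

$$V(B)\le v_0\quad\Longrightarrow\quad\langle V(B^*)\rangle\le V(B).$$

**Proof:** For small $\epsilon$ we have $\|1-\epsilon vv^T\|\le1$, so the ball is invariant. Let $X=\wedge^2B$ be the matrix of $2\times2$ minors of $B$, and put

$$\rho(B)=|\det C|+\|X\|_F.$$

Since $B_\infty$ has rank one and $\Pi$ is singular, $\rho(B_\infty)=0$.

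The entries of $B^2-(\mathrm{Tr}\,B)B$ are sums of $2\times2$ minors, and $\det C=1+\mathrm{Tr}\,B+O(\|X\|_F)$. Hence $\|BC\|_F\le K\rho$, and so

$$\|B^*-B\|_F\le K\epsilon\rho. \tag{14}$$

Near $B_\infty$ both terms of $\rho$ contract on average. First, $C^*=C(1-\epsilon Buv^T)$, which gives $\det C^*=(1-\epsilon v^TBu)\det C$. The factor is positive for small $\epsilon$, and at $B_\infty$

$$\langle v^TBu\rangle=\|\Pi\|_F^2-\mathrm{Tr}\,\Pi=\tfrac12\|\Pi-\Pi^T\|_F^2>0.$$

Second, $X^*=X(1-\epsilon W)$, where $W(x\wedge y)=vv^Tx\wedge y+x\wedge vv^Ty$. The eigenvalues of the symmetric operator $\langle W\rangle$ are the sums of two eigenvalues of $CC^T$ with distinct indices. They are positive at $B_\infty$, because $\Pi\Pi^T$ has only one zero eigenvalue. Expanding $\|X^*\|_F^2$ and using Jensen's inequality, we obtain altogether

$$\langle\rho(B^*)\rangle\le(1-c\epsilon)\rho(B) \tag{15}$$

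near $B_\infty$, with some $c>0$.

Finally, $\rho$ is the supremum of the polynomials $\pm\det(1+B)+\mathrm{Tr}\,\Theta^TX$ with $\|\Theta\|_F\le1$. Their Hessians are uniformly bounded on the ball. Therefore

$$V=\rho+K_1\|B-B_\infty\|_F^2$$

is convex there for large $K_1$. By (14) and (15), its mean change is at most

$$\epsilon\rho\,\big(-c+K\|B-B_\infty\|_F+K\epsilon\big).$$

This is nonpositive near $B_\infty$ for small $\epsilon$. ∎

By Jensen's inequality and $\epsilon\to0$, $V$ also does not increase along (3) in the region $V<v_0$. Projections close to $\Pi$ are oblique and of rank $n-1$. It follows that $\mathcal T$ is open.

**Proof of Theorem 4:** Take $R>\max_y\|B_y(0)\|$. For small $\epsilon$ all units stay in the ball of radius $R$, and each step differs by $O(\epsilon)$ from the step with $\epsilon=0$.

i) *Finite times.* Let $\Delta_t$ be the diameter of the set of the $B_y$ at step $t$. Applying the contraction described above to successive blocks of steps gives

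$$\langle\Delta_t^2\rangle^{1/2}\le K(\gamma^t+\epsilon)$$

for some $\gamma<1$. The mean $b_t=N^{-1}\sum_yB_y$ changes in one step by

$$\frac1N\sum_yh_{yz}(B_z-B_y)+\frac{h_z}N(B_z^*-B_z).$$

The first term has size at most $\Delta_t$, and its conditional mean vanishes by the symmetry of $h$. The second has size $O(\epsilon)$ and conditional mean $\epsilon\chi\,[f(b_t)+O(\Delta_t)]$. Here $f(B)=-BCC^T$ and $\chi=N^{-2}\sum_zh_z$.

Fix $T>0$ and let $t_0=\lceil\epsilon^{-1/2}\rceil$. Between steps $t_0$ and $T/(\epsilon\chi)$, the martingale parts have total variance $O(\epsilon)$, and the remainders have total expectation $O(\epsilon)$. Moreover $b_{t_0}\to\bar C-1$ in probability, since $\epsilon t_0\to0$.

The inequalities of Doob and Gronwall now show that at step $\lfloor T/(\epsilon\chi)\rfloor$ every $C_y$ converges in probability to the solution of (3) at time $T$ with initial value $\bar C$.

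ii) *Success.* The symmetry argument behind Eq. (24) of [1] gives, for every convex function $U$,

$$\Big\langle\sum_yU(B_y^+)\Big\rangle-\sum_yU(B_y)\le\frac1N\sum_zh_z\big[\langle U(B_z^*)\rangle-U(B_z)\big]. \tag{16}$$

Once all $\|B_y\|\le1/2$, this remains true, and $\langle\|B_z^*\|_F^2\rangle\le(1-\epsilon/4)\|B_z\|_F^2$ for small $\epsilon$. By (16), $\sum_y\|B_y\|_F^2$ then decays geometrically in the mean, and so tends to zero almost surely. Combining this with i) and letting $T\to\infty$ proves the first inequality.

iii) *Failure.* Fix $0<\delta<1$. Each point of $\mathcal T$ with $\|B\|<R$ has a neighborhood that (3) carries, at some time $T$, into a set $\{V<\delta v_0/N\}$ with $V$ and $v_0$ from Lemma 4. Finitely many such neighborhoods contain $\bar C$ with probability at least $\Pr(\bar C\in\mathcal T)-\delta$.

By i), all units simultaneously enter one of the corresponding sets with at least this probability, up to $o(1)$. From the first such moment, (16) makes $\sum_yV(B_y)$ a nonnegative supermartingale until it exceeds $v_0$. The probability that it ever does so is at most $\delta$. Since $V(0)>v_0$, the network otherwise fails. Letting $\delta\to0$ proves the last inequality. ∎

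For $\alpha<\pi/2$, the invertible matrices with $\|C-1\|\le R$ and $\alpha(C)\le\alpha$ form a convex set, because each $Cu$ is confined to a convex cone without its tip. Theorems 2 and 4 and the openness of $\mathcal T$ therefore give

**Corollary 2:** For every network as in Section 2, $P_\epsilon\to1$ as $\epsilon\to0$ if all units satisfy the hypothesis of Theorem 2(a) with the same $R$. If all units start sufficiently close to the matrix of Theorem 2(b), then $P_\epsilon\to0$.

Cooperation thus leaves the bounds (4) unchanged. It does help against independent random errors, by averaging them. The last theorem determines the size of this benefit. Let $h_{\min}$ and $h_{\max}$ be the extreme values of $h_z$.

**Theorem 5:** Let $n=2$ and $B_y(0)=\lambda G_y$, where all entries of all $G_y$ are independent standard Gaussians. Let $P_\epsilon$ include the average over these initial values. There is a function $\Omega$, independent of the network, with $\Omega(s)\to0$ as $s\to\infty$, such that

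$$\limsup_{\epsilon\to0}|P_\epsilon-P_*|\le\Omega\big(\lambda^2h_{\min}/N\big). \tag{17}$$

On the other hand,

$$\liminf_{\epsilon\to0}P_\epsilon\ge1-\frac{4\lambda^2}N\Big(1+\frac{h_{\max}}{1-h_*}\Big). \tag{18}$$

**Proof:** Given $\pi$, the matrix $\bar C$ has the law of $1+\lambda|\pi|G$, where $|\pi|^2=\sum_y\pi_y^2$. By Fatou's lemma, Theorem 4 may be averaged over the initial values. It remains to estimate $|\pi|$.

Let $j\ge1$, and let $z_1,\dots,z_t$ be the first $t=\lceil jN/h_{\min}\rceil$ selections. A unit $y$ not among them has passed its initial value to no other unit. It retains only the fraction $\prod_{i\le t}(1-h_{yz_i})$ of that value, and this product has mean at most $e^{-j}$.

Later selections are independent of these. So the total $\pi$-weight of all such units has mean at most $e^{-j}$. With probability at least $1-2e^{-j}$, at most $t$ units therefore carry half of the weight, and

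$$|\pi|^2\ge\frac1{4t}\ge\frac{h_{\min}}{8jN}.$$

For $s=\lambda^2h_{\min}/N\ge1$ choose $j=\sqrt s$. Then $\lambda^2|\pi|^2\ge\sqrt s/8$ with probability at least $1-2e^{-\sqrt s}$. Corollary 1 now gives (17).

For (18) we use a result of Frasca and Hendrickx ([10], Theorems 1 and 4). Consider independent, identically distributed stochastic update matrices that preserve the mean in expectation. Suppose their off-diagonal entries have total sum at most $a_1$ and their diagonal entries are at least $a_2>0$. Then the variance of the consensus value is at most $\Gamma/(N+\Gamma)$ times the empirical variance of the initial values, with $\Gamma=a_1/a_2$.

Here we may take $\Gamma=h_{\max}/(1-h_*)$. Starting from the indicator of unit $y$ gives $\langle\pi_y\rangle=1/N$ and $\mathrm{Var}\,\pi_y\le\Gamma/N^2$. Hence

$$\langle\|\bar C-1\|_F^2\rangle=4\lambda^2\langle|\pi|^2\rangle\le4\lambda^2(1+\Gamma)/N.$$

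Since $\|\bar C-1\|_F<1$ implies $\bar C\in\mathcal L$, Markov's inequality gives (18). ∎

Suppose all $h_z$ are of the same order $h\ge1$ and $h_*$ is bounded away from 1. In the limit of small steps, the error amplitude that a planar network reliably tolerates is then of order $\sqrt{N/h}$. Far above it, the whole network succeeds no more often than an isolated unit. The sufficient condition in [1] improves as $h$ grows, but this threshold decreases, because wide neighborhoods overwrite most initial guesses before they are used.

## 7. Conclusion

We have determined the directional tolerance of the Ritter–Schulten rule for a fixed linear arm model, isotropic desired velocities and small learning steps. Directional errors up to 45° are harmless at any error in speed. No larger angle has this property, and the excess tolerated at error norm $R$ is of order $1/\ln R$ in every dimension $n\ge2$. For the planar arm, the probability of recovering from large isotropic Gaussian errors tends to $1/2-2/(3\sqrt3)$. Cooperation in a fixed network changes neither limit.

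Our network results take $\epsilon\to0$ first and say nothing about growing networks at a fixed step size. The exact constant in (4) and the analogue of Theorem 3 for $n\ge3$ remain open.

## References

1. Ritter H., Schulten K.: Extending Kohonen's Self-Organizing Mapping Algorithm to Learn Ballistic Movements. In R. Eckmiller, C. von der Malsburg (eds), Neural Computers, Springer 1988

2. Ritter H., Martinetz T., Schulten K.: Neural Computation and Self-Organizing Maps: An Introduction. Addison-Wesley 1992

3. Sanger T.D.: Failure of Motor Learning for Large Initial Errors. Neural Computation **16**, pp. 1873–1886 (2004)

4. Rolf M., Steil J.J.: Explorative Learning of Inverse Models: a Theoretical Perspective. Neurocomputing **131**, pp. 2–14 (2014)

5. Ploeger K., Kshirsagar A., Peters J.: Task-Error Residual Learning for Real-Robot Five-Ball Juggling. arXiv:2606.16978 (2026)

6. Gustafson K.: A Min-Max Theorem. Notices Amer. Math. Soc. **15**, p. 799 (1968)

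7. Asplund E., Pták V.: A Minimax Inequality for Operators and a Related Numerical Range. Acta Math. **126**, pp. 53–62 (1971)

8. Aysal T.C., Yildiz M.E., Sarwate A.D., Scaglione A.: Broadcast Gossip Algorithms for Consensus. IEEE Trans. Signal Process. **57**, pp. 2748–2761 (2009)

9. Kushner H.J., Yin G.: Asymptotic Properties of Distributed and Communicating Stochastic Approximation Algorithms. SIAM J. Control Optim. **25**, pp. 1266–1290 (1987)

10. Frasca P., Hendrickx J.M.: On the Mean Square Error of Randomized Averaging Algorithms. Automatica **49**, pp. 2496–2501 (2013); theorem numbers as in arXiv:1111.4572
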